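# Robust VaR and CVaR optimization under joint moment ambiguity with cokurtosis bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Lotfi and Zenios (2018) proved that robust VaR and robust CVaR of a linear portfolio lead to the same second order cone program (SOCP) when the mean and the covariance matrix $\Gamma$ range over a joint ellipsoid. We extend this theorem to fourth-order information and concave losses. For every portfolio $y$ in a given subspace, the fourth central moment is bounded by $K(y^\top\Gamma y)^2+N(y)^4$. Here $N$ is an arbitrary seminorm, the confidence level $\alpha$ exceeds $5/6$, and $K>3/\alpha$. We prove that both robust measures equal the largest loss on an explicit stress set, provided the resulting kurtosis bound is either constant on the subspace or below an explicit ceiling (14.4 at $\alpha=0.95$, 94 at $\alpha=0.99$). Without this proviso the stress set is correct up to a dilation by 1.058 and 1.011, respectively. Under the proviso, for the joint ellipsoid and a conic representable family of bounds, both models are again one SOCP. For concave losses, the threshold $3/\alpha$ cannot be lowered uniformly in the dimension, and the ceiling cannot be removed.

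**Keywords** Risk management · Data ambiguity · Cokurtosis · Moment problems · Portfolio optimization.

## 1 Introduction

A portfolio model built on means and covariances is exposed to two errors. The moments may be estimated badly, and they do not determine the tail. Lotfi and Zenios (2018, Theorem 2) protect against both with a single SOCP for value-at-risk (VaR) and conditional value-at-risk (CVaR).

The protection is expensive. Their model charges 4.36 standard deviations at the 95% level and 9.95 at the 99% level, and they attribute much of the conservatism in their tests to distribution ambiguity. Their formula is exact for their set, so the charge can be reduced only by using more information. Fourth moments are a natural choice, because the worst case at the 99% level has kurtosis 98.

We show that exactness, tractability, and the identity between robust VaR and CVaR all survive a large class of fourth-moment bounds, under the conditions stated in the abstract. The bounds may vary from one portfolio to another, and they need not be rotation invariant or of low rank. Imposing them on the zero subspace gives back the original theorem. Imposing them on all portfolios reduces the charge from order $(1-\alpha)^{-1/2}$ to order $(1-\alpha)^{-1/4}$.

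### 1.1 Review of moment-based models

El Ghaoui et al. (2003) computed worst-case VaR from two moments, and Chen et al. (2011) computed worst-case CVaR. Zymler et al. (2013a,b) proved that the two agree for concave losses and treated options. For linear losses, Li (2018) covered law invariant coherent measures. Nguyen et al. (2021) allowed ambiguous moments together with shape restrictions, which enter their models through one scalar coefficient.

In one dimension, fourth-moment bounds are well understood. See Zelen (1954) and He et al. (2010) for tail probabilities, and Hürlimann (2002) for VaR and CVaR. In several dimensions, sharp probability bounds from four moments are NP-hard in general (Bertsimas and Popescu, 2005). General moment sets are handled by semidefinite relaxations (Nie et al., 2021; Yang et al., 2026).

Exact conic models are available when the mean is supplemented only by upper bounds on convex dispersion measures (Wiesemann et al., 2014; Hanasusanto et al., 2017). In that setting the adversary may discard variance that does not increase the loss. The Lotfi–Zenios set also bounds the covariance from below. Surplus variance must then be placed somewhere, and it uses up fourth moment in every direction. We know of no earlier exact model for this combination with general direction-dependent bounds.

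Several of our ingredients are classical. The upper bound is Cantelli's argument applied to a return and to its square, and its three-point extremal law is known in one dimension. Placing an atom at the worst point goes back to Marshall and Olkin (1960). Completing a low-dimensional law with noise is the device of Popescu (2007), and Gaussian noise is used in this way by Diakonikolas et al. (2017). The new step is a three-point random *vector* that attains the bound for one portfolio and respects it for all others.

Section 2 fixes notation. Section 3 contains the results, Section 4 evaluates them, and Section 5 concludes. The proofs are in the appendix.

## 2 VaR and CVaR optimization with two moments

Let $\xi\in\mathbb R^n$ be the vector of risky returns and $f(\xi)$ a loss. Put

$$\varepsilon=1-\alpha,\qquad k=\sqrt{\alpha/\varepsilon},\qquad \|y\|_\Gamma=\sqrt{y^\top\Gamma y},$$

and write $|y|$ for the Euclidean norm. The two risk measures are

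$$\mathrm{VaR}_\alpha=\inf\{\gamma:\mathbb P(f\le\gamma)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha=\min_\gamma\{\gamma+\varepsilon^{-1}\mathbb E(f-\gamma)^+\}.$$

RVaR and RCVaR denote their suprema over an ambiguity set.

A linear portfolio $x$ has loss $f(\xi)=-r_f-(\xi-r_fe)^\top x$, where $r_f$ is the riskless rate and $e$ is the vector of ones. The robust optimization models minimize RVaR or RCVaR subject to a worst-case expected return of at least $d$.

**Definition 1** (Joint ellipsoid) Given $\hat\mu$, $\hat\Gamma\succ0$, $S>1$ and $\delta\ge0$, the set $U_\delta$ consists of the pairs $(\mu,\Gamma)$ with $\Gamma\succ0$ and

$$S(\mu-\hat\mu)^\top\hat\Gamma^{-1}(\mu-\hat\mu)+\tfrac{S-1}{2}\big\|\hat\Gamma^{-1/2}(\Gamma-\hat\Gamma)\hat\Gamma^{-1/2}\big\|_F^2\le\delta^2 .$$

Write

$$\sigma(x)=\|x\|_{\hat\Gamma},\qquad m(\kappa)=\delta\sqrt{\kappa/S},\qquad \beta(\kappa)=1+\delta\sqrt{2(1-\kappa)/(S-1)}.$$

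For the set of all laws with moments in $U_\delta$, Lotfi and Zenios reduce both models to

$$\begin{aligned}\min_x\ &-r_f-(\hat\mu-r_fe)^\top x+H(x)\\ \text{s.t. }&(\hat\mu-r_fe)^\top x-\delta\sigma(x)/\sqrt S\ge d-r_f,\end{aligned}\tag{1}$$

with

$$H(x)=\max_{\kappa\in[0,1]}\big\{m(\kappa)+k\sqrt{\beta(\kappa)}\big\}\,\sigma(x).\tag{2}$$

## 3 Robust VaR and CVaR with cokurtosis bounds

From now on $5/6<\alpha<1$, so that $k^2>5$. Put $k_0=\sqrt{k^2-2}$. Fix a subspace $V\subseteq\mathbb R^n$ of portfolios for which fourth-order information is available.

**Definition 2** (Ambiguity in distribution) Given a function $R_\Gamma\ge0$ on $V$, the set $\mathbb D(\mu,\Gamma)$ consists of the laws with mean $\mu$ and covariance $\Gamma\succ0$ such that

$$\operatorname{Var}\big[(y^\top(\xi-\mu))^2\big]\le R_\Gamma(y)^2\qquad\text{for all }y\in V.$$

The bound is *admissible* if there are $K>3/\alpha$ and a seminorm $N$ on $V$, both allowed to depend on $\Gamma$, with

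$$R_\Gamma(y)^2=(K-1)\|y\|_\Gamma^4+N(y)^4.\tag{3}$$

It is *uniform* if (3) holds with $N=0$.

*Remark 1* The constraint says that portfolio $y$ has kurtosis at most $1+R_\Gamma(y)^2/\|y\|_\Gamma^4$. Under (3), its fourth central moment is at most $K\|y\|_\Gamma^4+N(y)^4$. Portfolios outside $V$ may have infinite fourth moment.

**Definition 3** (Stress set) Let $\varphi_\Gamma(y)=\sqrt{\|y\|_\Gamma^2+kR_\Gamma(y)}$ and

$$Z(\Gamma)=\big\{v\in\mathbb R^n:\ v^\top\Gamma^{-1}v\le k^2,\ \ y^\top v\le\varphi_\Gamma(y)\text{ for all }y\in V\big\}.$$

### 3.1 Explicit formulation of the robust models

The key step is to show that a point of the stress set can carry the whole tail probability.

**Proposition 1** *Let $R_\Gamma$ be admissible and $v\in Z(\Gamma)$. Suppose that $R_\Gamma$ is uniform, or that $y^\top v\le k_0\|y\|_\Gamma$ for all $y\in V$. Then some law in $\mathbb D(\mu,\Gamma)$ satisfies $\mathbb P(\xi=\mu+v)\ge1-\alpha$.*

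**Proof.** See Appendix A.1.

**Theorem 1** *Let $\alpha>5/6$ and let $U$ be any nonempty set of pairs $(\mu,\Gamma)$ with admissible bounds $R_\Gamma$. Take the ambiguity set $\bigcup_U\mathbb D(\mu,\Gamma)$, and let $f:\mathbb R^n\to\mathbb R$ be concave. Then*

$$\sup_{(\mu,\Gamma)\in U,\ v\in Z(\Gamma)}f\Big(\mu+\frac{k_0}{k}v\Big)\ \le\ \mathrm{RVaR}\ \le\ \mathrm{RCVaR}\ \le\sup_{(\mu,\Gamma)\in U,\ v\in Z(\Gamma)}f(\mu+v).\tag{4}$$

*Suppose further that, for each $(\mu,\Gamma)\in U$, the bound is uniform or satisfies the ceiling*

$$R_\Gamma(y)\le(k-3/k)\|y\|_\Gamma^2\qquad\text{for all }y\in V.\tag{5}$$

*Then*

$$\mathrm{RVaR}=\mathrm{RCVaR}=\sup_{(\mu,\Gamma)\in U,\ v\in Z(\Gamma)}f(\mu+v).\tag{6}$$

**Proof.** See Appendix A.2.

For the joint ellipsoid we obtain a finite conic program from bounds that are affine in $\Gamma$:

$$R_\Gamma(y)=c\|y\|_\Gamma^2+\Lambda(y)^2,\qquad c>\sqrt{\frac{9(3-\alpha)}{8\alpha}},\tag{7}$$

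where $\Lambda$ is any seminorm. At $\alpha=0.95$, every $c\ge1.56$ qualifies.

**Theorem 2** *Let $\alpha>5/6$. Every bound (7) is admissible. Take such a bound with $V=\mathbb R^n$ and $U=U_\delta$. Assume that (5) holds at $\hat\Gamma$, or that $\Lambda=0$ and $c\le k-1/k$. Put $q=1+kc$ and*

$$H(y)=\max_{\kappa\in[0,1]}\Big\{m(\kappa)\sigma(y)+\sqrt{q\beta(\kappa)\sigma(y)^2+k\Lambda(y)^2}\Big\}.\tag{8}$$

1. *The RVaR and RCVaR optimization models for linear portfolios are both (1), with $H$ given by (8).*
2. *For every concave $f:\mathbb R^n\to\mathbb R$, with $f_*(y)=\inf_\xi\{y^\top\xi-f(\xi)\}$,*
$$\mathrm{RVaR}=\mathrm{RCVaR}=\inf_y\{\hat\mu^\top y+H(y)-f_*(y)\}.$$
3. *$H(y)$ is the optimal value of*
$$\begin{aligned}\min_{\lambda,\,p_i,\,s_i\ge0}\ &\frac\lambda2+qp_1+kp_2+\delta\,\Big|\Big(\frac{s_1}{\sqrt S},\ qp_1\sqrt{\frac2{S-1}}\Big)\Big|\\ \text{s.t. }&\sigma(y)\le s_1,\quad\Lambda(y)\le s_2,\quad s_i^2\le2\lambda p_i\ \ (i=1,2).\end{aligned}$$
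*Hence (1) is an SOCP whenever $\Lambda$ is second order cone representable.*

**Proof.** See Appendix A.3.

*Remark 2* Under (5), the square root in (8) is at most $k_0\sqrt{\beta(\kappa)}\,\sigma(y)$. So (8) is strictly smaller than (2) for every nonzero portfolio.

The next result shows that (6) needs restrictions from both sides.

**Proposition 2** *Let $V=\mathbb R^n$ and $U=\{(0,I)\}$.*

1. *If (3) holds with $N=0$ and $3\le K<\frac{3n}{(n+2)\alpha}$, then (6) fails for $f(\xi)=-|\xi|^2$.*
2. *For every $\alpha>5/6$ there are an admissible bound on $\mathbb R^2$ and a concave loss for which (6) fails.*

**Proof.** See Appendix A.4.

We do not claim that the constant in (5) is the best possible.

### 3.2 Constructing the bounds

Suppose returns follow a linear model with independent factors, loadings $b_j$ and fourth cumulants $\chi_j\ge0$. The fourth central moment of portfolio $y$ is then

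$$3\|y\|_\Gamma^4+\sum_j\chi_j(b_j^\top y)^4.$$

For infinitely divisible returns, the sum becomes an integral against the Lévy measure. In both cases the last term is the fourth power of a seminorm. Replacing 3 by any $K>3/\alpha$, such as 3.16 at $\alpha=0.95$, gives an admissible bound.

An arbitrary estimated fourth-moment form also gives an admissible bound once a large enough multiple of $\|y\|_\Gamma^4$ is added. This is because the Hessian of $\|y\|_\Gamma^4$ is positive definite on the unit sphere, and a convex quartic form is the fourth power of a seminorm. The upper bound in (4) holds even without admissibility.

### 3.3 Unifying and extending earlier results

1. For $V=\{0\}$, condition (5) is empty and $Z(\Gamma)$ is an ellipsoid. With $U=U_\delta$ and linear loss, (6) gives (1)–(2). With fixed moments it gives the identity of Zymler et al. (2013b) for concave losses. Formula (2) is also the case $\Lambda=0$, $c=k-1/k$ of (8).

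2. Long positions $z_j\ge0$ in European options give a loss $f_0-x^\top\xi-\sum_jz_j(a_j+b_j^\top\xi)^+$, with $f_0$ affine in $(x,z)$. Each option term is the maximum of $g_j(a_j+b_j^\top\xi)$ over $0\le g_j\le z_j$. Under the assumptions of Theorem 2, both robust measures therefore equal
$$\min_{0\le g\le z}\{f_0-a^\top g-\hat\mu^\top y+H(y)\},\qquad y=x+\textstyle\sum_jg_jb_j.$$
Minimizing this risk over $(x,z)$ is an SOCP for conic representable $\Lambda$ as in part 3. This adds cokurtosis to the option model of Zymler et al. (2013a).

### 3.4 Polytopic and interval ambiguity sets

Let $V=\mathbb R^n$ and $U=\operatorname{conv}\{\mu_j\}\times\operatorname{conv}\{\Gamma_j\}$, and use a bound (7) that satisfies (5) at each $\Gamma_j\succ0$. Condition (5) is then linear in $\Gamma$, so it holds throughout $U$. By (6), both robust measures of a linear portfolio equal

$$\max_j\{-r_f-(\mu_j-r_fe)^\top x\}+\max_j\sqrt{q\,x^\top\Gamma_jx+k\Lambda(x)^2}.$$

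More generally, under (7) the condition $v\in Z(\Gamma)$ is jointly convex in $(v,\Gamma)$, for every $V$. For any convex $U$, including interval sets, the right side of (6) is thus a concave maximization over a convex set.

## 4 Numerical illustration

Table 1 gives the worst-case risk above the expected loss, in standard deviations, when the mean and covariance are known. The entries are evaluations of the formulas and use no market data.

| | $\alpha=0.95$ | $\alpha=0.975$ | $\alpha=0.99$ |
|---|---|---|---|
| Two moments only | 4.36 | 6.24 | 9.95 |
| Kurtosis at most 10 | 3.75 | 4.44 | 5.55 |
| Kurtosis at most 6 | 3.28 | 3.87 | 4.82 |
| Kurtosis at most 4 | 2.92 | 3.44 | 4.27 |
| Largest kurtosis allowed by (5) | 14.47 | 34.23 | 94.09 |
| Dilation $k/k_0$ in (4) | 1.057 | 1.027 | 1.010 |

Table 1: Exact risk charges (first four rows) and the range of Theorem 1.

The bounds also change the optimal allocation. Take two assets with equal means, $\hat\Gamma=I$, $\delta=0$, $\alpha=0.95$, $c=1.6$ and $\Lambda(y)^2=2y_1^2$. Their kurtosis bounds are 13.96 and 3.56, and (5) holds. Among fully invested portfolios, (2) selects equal weights and charges 3.08. Formula (8) charges 2.48 for that portfolio and selects the weights $(0.32,0.68)$, with charge 2.32.

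## 5 Conclusions

For $\alpha>5/6$ and admissible fourth-moment bounds that are uniform or satisfy (5), robust VaR and CVaR of every concave loss equal the largest loss on one stress set. Under the assumptions of Theorem 2, with conic representable $\Lambda$, the joint ellipsoid still leads to a single SOCP.

Two questions remain open. Above the ceiling, we determine the stress set for non-uniform bounds only up to the factor $k/k_0$. We also do not use coskewness, which could lower the risk charge further.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

After an affine change of variables, $\mu=0$ and $\Gamma=I$, and we drop the subscript $\Gamma$. Steps 1–4 treat $V=\mathbb R^n$. Step 5 treats general $V$.

Put $\rho=3/k^2=3/\alpha-3$ and write

$$R(y)^2=(2+\rho)|y|^4+N_0(y)^4,\qquad N_0(y)^4=(K-3/\alpha)|y|^4+N(y)^4.$$

Then $N_0$ is a seminorm.

Let $A$ be an event of probability $\varepsilon$. Let $B$ equal $k$ on $A$ and $-1/k$ off $A$. This variable has mean 0 and variance 1, and every integrable $Y$ satisfies

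$$\mathbb E[BY]=\big(\mathbb E[Y\mid A]-\mathbb EY\big)/k.\tag{9}$$

**Step 1: reduction to a binding constraint.** Replacing $N_0$ by $\lambda N_0$ with $\lambda\in[0,1]$ only shrinks the ambiguity set. Let $\varphi_\lambda$ be the resulting function $\varphi$. Then $\varphi_0(y)=t_0|y|$, where $t_0^2=1+\sqrt{2k^2+3}<k^2$.

Suppose $|v|\ge t_0$. The continuous function $\lambda\mapsto\max_{|y|=1}\{y^\top v-\varphi_\lambda(y)\}$ is nonnegative at 0 and nonpositive at 1. Choose $\lambda$ where it vanishes. If instead $|v|<t_0$, choose $\lambda=0$ and write the target point as a multiple of a vector of length $t_0$.

After renaming, we must place the atom at $\theta v$, where $\theta\in[0,1]$ and, for some unit vector $u$,

$$y^\top v\le\varphi(y)\ \text{ for all }y,\qquad t:=u^\top v=\varphi(u)\in(1,k].\tag{10}$$

Moreover, one of the following holds.

- (I) $N_0$ is a multiple of $|\cdot|$. Then (10) forces $v=tu$.
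- (II) $|v|^2\le k^2-2$.

**Step 2: a three-point vector.** Put $s=\sqrt{1-(t^2-1)/k^2}$. The inequality $t\le k$ is equivalent to $t/k^2\le s$. We can therefore define $L=t$ on $A$ and $L=\pm s$ off $A$, with $\mathbb E[L\mid A^c]=-t/k^2$. Since $t^2=1+kR(u)$,

$$\mathbb EL=0,\qquad L^2=1+R(u)B.\tag{11}$$

In case (I), put $\zeta=Lu$.

In case (II), put

$$a_0=\frac tk,\qquad b_0=\sqrt{1-a_0^2},\qquad \eta=\frac{L-a_0B}{b_0},\qquad w=\frac{u-a_0v/k}{b_0},\qquad \zeta=\frac Bk\,v+\eta w.$$

The variable $\eta$ vanishes on $A$. By (9) and (11), the functions $1,B,\eta$ are orthonormal, so they form a basis of the functions of $L$.

The matrix $\Pi=I-vv^\top/k^2$ is positive semidefinite, with $\Pi u=b_0w$ and $u^\top\Pi u=b_0^2$. Hence

$$I-\operatorname{Cov}\zeta=\Pi-\frac{\Pi uu^\top\Pi}{u^\top\Pi u}$$

is positive semidefinite and annihilates $u$.

In both cases $\zeta$ has mean zero, equals $v$ on $A$, and satisfies

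$$u^\top\zeta=L,\qquad\operatorname{Cov}\zeta\preceq I,\qquad\mathbb E[L\,y^\top\zeta]=u^\top y.\tag{12}$$

**Step 3: the fourth cumulant.** Let $C(y)=\mathbb E(y^\top\zeta)^4-3\big(\mathbb E(y^\top\zeta)^2\big)^2$. Define a seminorm $M$ by $M(y)^4=\rho(u^\top y)^4+N_0(y)^4$. By (11),

$$C(u)=R(u)^2-2=M(u)^4>0.$$

We claim that

$$C(y)\le M(y)^4\qquad\text{for all }y.\tag{13}$$

In case (I), $C(y)=M(u)^4(u^\top y)^4$, and (13) follows from $|u^\top y|\le|y|$. In case (II) we find a linear functional $\ell$ with $C\le\ell^4$ and $|\ell|\le M$.

*The inequality $C\le\ell^4$.* Put $\tau=a_0/b_0$. Since $t^2\le k^2-2$, we have $4\tau^2\le2k^2-4$.

We use $B\eta=-\eta/k$. By (11), $\mathbb E[L^2\eta]=0$, and expanding $L=a_0B+b_0\eta$ gives $\mathbb E\eta^3=2\tau/k$. Parseval's identity for $\eta^2$ in the basis $1,B,\eta$ then gives

$$\mathbb E\eta^4=1+(1+4\tau^2)/k^2.\tag{14}$$

Write $y^\top\zeta=aB+b\eta$, where $a=y^\top v/k$ and $b=y^\top w$. For $a\ne0$, expansion yields $C(y)=a^4\Psi(b/a)$, with

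$$\Psi(z)=k^2+k^{-2}-4-\frac{6(k^2-1)z^2+8\tau z^3+(2k^2-1-4\tau^2)z^4}{k^2}.$$

The polynomial $\Psi$ is concave on $\mathbb R$. Indeed,

$$-\tfrac{k^2}{12}\Psi''(z)=(k^2-1)+4\tau z+(2k^2-1-4\tau^2)z^2,$$

and this quadratic is nonnegative because

$$4\tau^2\le2k^2-4\le3(k^2-1)\le(k^2-1)(2k^2-1-4\tau^2).$$

Let $z_0=b_0/a_0$, so that $\Psi(z_0)=C(u)/a_0^4>0$, and let $\omega=\Psi'(z_0)/(4\Psi(z_0))$. We combine concavity with the inequality $1+4r\le(1+r)^4$, which holds for all real $r$, to get

$$\Psi(z)\le\Psi(z_0)\big(1+\omega(z-z_0)\big)^4.$$

Hence $C\le\ell^4$ for $\ell(y)=\Psi(z_0)^{1/4}\big(a+\omega(b-z_0a)\big)$. The case $a=0$ follows by continuity in $(a,b)$.

Also $\ell(u)=M(u)$, so $\ell^4-C$ attains its minimum at $u$. Therefore

$$\nabla C(u)^\top y=4M(u)^3\ell(y).\tag{15}$$

*The inequality $|\ell|\le M$.* Fix $y$ and put $X=y^\top\zeta$. Let $D$ denote the one-sided derivative at $u$ in direction $y$. From $C(y)=\operatorname{Var}(X^2)-2(\mathbb EX^2)^2$ together with (9), (11) and (12),

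$$\nabla C(u)^\top y=4\operatorname{Cov}(L^2,LX)-8u^\top y=\frac{4R(u)}k\big(t\,v^\top y-u^\top y\big)-8u^\top y.$$

By (10), $D(\varphi^2)\ge2t\,v^\top y$. Since $\varphi^2=|\cdot|^2+kR$, this says that $k\,DR\ge2(t\,v^\top y-u^\top y)$. Consequently

$$\nabla C(u)^\top y\le D(R^2)-8u^\top y=D(M^4)\le4M(u)^3M(y).$$

The equality holds because $|\cdot|^4$ and $(u^\top\cdot)^4$ have the same gradient at $u$. The last inequality is the triangle inequality for $M$.

By (15), $\ell(y)\le M(y)$. Replacing $y$ by $-y$ gives $|\ell|\le M$, which proves (13).

**Step 4: completing the covariance.** Let $G$ be an independent centered Gaussian vector with covariance $I-\theta^2\operatorname{Cov}\zeta$. Define

$$\xi=\theta\zeta+\alpha^{-1/2}\,1_{A^c}\,G.$$

This vector has mean 0 and covariance $I$, and it equals $\theta v$ on $A$.

Fix $y$, and put $p=\theta^2\,\mathbb E(y^\top\zeta)^2$ and $g=|y|^2-p$. By (12) and the Cauchy–Schwarz inequality, $p\ge\theta^2(u^\top y)^2$. Terms that are odd in $G$ have mean zero, so

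$$\begin{aligned}\mathbb E(y^\top\xi)^4&\le\theta^4C(y)+3p^2+\frac{6pg+3g^2}\alpha\\&=\theta^4C(y)-\rho p^2+\frac3\alpha|y|^4\\&\le N_0(y)^4+(3+\rho)|y|^4.\end{aligned}$$

The last line uses (13). Subtracting $|y|^4$ gives $\operatorname{Var}[(y^\top\xi)^2]\le R(y)^2$.

**Step 5: general $V$.** Let the subscripts 1 and 2 denote components in $V$ and $V^\perp$. The hypotheses pass to $v_1$. Steps 1–4 therefore give a feasible $V$-valued vector $\xi_1$ that equals $v_1$ on $A$. If $V=\{0\}$, take $\xi_1=0$.

Since $|v|\le k$, the matrix $\Pi=I-vv^\top/k^2$ is positive semidefinite. The vector $r_1=\xi_1-Bv_1/k$ is centered and vanishes on $A$, and by (9) its covariance is $\Pi_{11}$. Put

$$r_2=\Pi_{21}\Pi_{11}^{\dagger}r_1+\alpha^{-1/2}\,1_{A^c}\,G',$$

where $\dagger$ denotes the pseudoinverse and $G'$ is an independent centered Gaussian vector with covariance $\Pi_{22}-\Pi_{21}\Pi_{11}^{\dagger}\Pi_{12}$.

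Then $r=(r_1,r_2)$ is centered, has covariance $\Pi$, and vanishes on $A$. By (9) it is uncorrelated with $B$. So $\xi=Bv/k+r$ has mean 0 and covariance $I$, equals $v$ on $A$, and has $V$-component $\xi_1$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Fix a law in $\mathbb D(\mu,\Gamma)$. The concave function $f$ has an affine majorant, so its CVaR is finite.

Let $h$ equal $1/\varepsilon$ where $f>\mathrm{VaR}_\alpha$ and 0 where $f<\mathrm{VaR}_\alpha$. On the remaining event, let $h$ be a constant in $[0,1/\varepsilon]$ chosen so that $\mathbb Eh=1$. Then $\operatorname{Var}h\le1/\varepsilon-1=k^2$. Jensen's inequality gives

$$\mathrm{VaR}_\alpha\le\mathrm{CVaR}_\alpha=\mathbb E[hf(\xi)]\le f(\mu+v),\qquad v=\mathbb E[h(\xi-\mu)].$$

Put $X=y^\top(\xi-\mu)$. For every $y$ we have $y^\top v=\operatorname{Cov}(h,X)\le k\|y\|_\Gamma$, so $v^\top\Gamma^{-1}v\le k^2$. For $y\in V$,

$$(y^\top v)^2\le\mathbb E[hX^2]=\|y\|_\Gamma^2+\operatorname{Cov}(h,X^2)\le\|y\|_\Gamma^2+kR_\Gamma(y).$$

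Thus $v\in Z(\Gamma)$.

**Lower bound.** Let $v$ satisfy the hypotheses of Proposition 1, and let $0<\theta<1$. For $\alpha'<\alpha$ close enough to $\alpha$, we still have $\alpha'>5/6$ and $K>3/\alpha'$. By continuity, $\theta v$ then satisfies the hypotheses at level $\alpha'$.

Some law in $\mathbb D(\mu,\Gamma)$ therefore gives the point $\mu+\theta v$ probability greater than $1-\alpha$. Under that law, $\mathrm{VaR}_\alpha\ge f(\mu+\theta v)$. Letting $\theta\uparrow1$ gives $\mathrm{RVaR}\ge f(\mu+v)$.

Every point of $(k_0/k)Z(\Gamma)$ satisfies the hypotheses, which proves (4). If the bound is uniform, every point of $Z(\Gamma)$ satisfies them. The same holds under (5), since then $\varphi_\Gamma\le k_0\|\cdot\|_\Gamma$ on $V$. This proves (6). ∎

### A.3 Proof of Theorem 2

**Admissibility.** Take $K=1+8c^2/9$, which exceeds $3/\alpha$ by (7). With $s=\sqrt{c/3}\,\|y\|_\Gamma$ and $\Lambda=\Lambda(y)$,

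$$R_\Gamma(y)^2-(K-1)\|y\|_\Gamma^4=\tfrac12(\Lambda+s)^4+\tfrac12(\Lambda-s)^4.$$

The fourth root of the right side is a norm in $(\Lambda,s)$. It is even in each coordinate, and hence nondecreasing in each on the positive quadrant. Its composition with two seminorms is therefore a seminorm.

**Reduction to large covariances.** Let $U_+=\{(\mu,\Gamma)\in U_\delta:\Gamma\succeq\hat\Gamma\}$ and

$$W=\{\mu+v:\ (\mu,\Gamma)\in U_+,\ y^\top v\le\varphi_\Gamma(y)\text{ for all }y\}.$$

Here $\varphi_\Gamma(y)^2=q\,y^\top\Gamma y+k\Lambda(y)^2$.

On $U_+$ the bound is uniform or satisfies (5), because $\Lambda(y)/\|y\|_\Gamma\le\Lambda(y)/\sigma(y)$. In either case $\varphi_\Gamma\le k\|\cdot\|_\Gamma$, so the ellipsoidal constraint in $Z(\Gamma)$ is redundant. Theorem 1, applied to $U_+\subseteq U_\delta$, gives $\mathrm{RVaR}\ge\sup_Wf$.

Conversely, let $(\mu,\Gamma)\in U_\delta$ and write $\Gamma=\hat\Gamma^{1/2}(I+\Delta)\hat\Gamma^{1/2}$. Replacing $\Delta$ by its positive part yields a pair in $U_+$ and does not decrease $\varphi_\Gamma$. So $\mu+Z(\Gamma)\subseteq W$, and (4) gives $\mathrm{RCVaR}\le\sup_Wf$.

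**Parts 1 and 2.** The set $W$ is compact. It is convex because $U_+$ is convex and $\varphi_\Gamma(y)$ is concave in $\Gamma$. Since $\varphi_\Gamma$ is a norm, the support function of $W$ is $\max_{U_+}\{\mu^\top y+\varphi_\Gamma(y)\}$.

Following Lotfi and Zenios, give the fraction $\kappa$ of $\delta^2$ to the mean and the rest to the covariance. The Cauchy–Schwarz inequality yields

$$(\mu-\hat\mu)^\top y\le m(\kappa)\sigma(y),\qquad y^\top\Gamma y\le\beta(\kappa)\sigma(y)^2.$$

Both are equalities for suitable nonnegative multiples $\mu-\hat\mu$ of $\hat\Gamma y$ and $\Gamma-\hat\Gamma$ of $\hat\Gamma yy^\top\hat\Gamma$. The support function is thus $\hat\mu^\top y+H(y)$.

Fenchel duality now gives part 2. Taking $y=-x$ gives the objective in part 1. Each $\mathbb D(\mu,\Gamma)$ contains a Gaussian law, so every mean in $U_\delta$ occurs. The case $\kappa=1$ then gives the return constraint in (1).

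**Part 3.** Substitute $\sqrt z=\inf_{\lambda>0}\{\lambda/2+z/(2\lambda)\}$ into (8). The result is concave in $\kappa\in[0,1]$ and convex in $\lambda$, so Sion's minimax theorem allows the two operations to be exchanged. Maximizing over $\kappa$ by the Cauchy–Schwarz inequality gives

$$H=\inf_{\lambda>0}\Big\{\frac\lambda2+\frac{q\sigma^2+k\Lambda^2}{2\lambda}+\delta\,\Big|\Big(\frac\sigma{\sqrt S},\ \frac{q\sigma^2}{2\lambda}\sqrt{\frac2{S-1}}\Big)\Big|\Big\}.$$

The expression is nondecreasing in $\sigma$, $\sigma^2/(2\lambda)$ and $\Lambda^2/(2\lambda)$. Introducing the upper bounds $s_i$ and $p_i$ gives the stated program. ∎

### A.4 Proof of Proposition 2

**Part 1.** Averaging $\mathbb E(y^\top\xi)^4\le K$ over the unit sphere gives

$$\mathbb E|\xi|^4\le Kn(n+2)/3<n^2/\alpha.$$

With $h$ as in A.2,

$$\mathrm{CVaR}_\alpha=-\mathbb E[h|\xi|^2]\le-n+k\sqrt{Kn(n+2)/3-n^2}<0.$$

This bound is the same for all feasible laws. The right side of (6) is $f(0)=0$.

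**Part 2.** Fix $K$ with $3/\alpha<K<1+(k-1/k)^2$, which is possible because $k^2>5$. Let $N(y)=\nu|y_1|$, and let $e_1,e_2$ be the coordinate vectors. Then $\varphi(e_2)<k$, and $\varphi(e_1)=k$ for exactly one value $\nu=\nu_0>0$.

Away from zero, $\nabla\varphi(y)$ is a positive combination of $y$ and $y_1^3e_1$. It is parallel to $y$ only on the axes.

For $\nu>\nu_0$, the length of this gradient exceeds $k$ at $e_1$ and is below $k$ at $e_2$. Choose a unit vector $u$ such that $v=\nabla\varphi(u)$ has length $k$. Then $v\in Z(I)$. The vector $u$ lies off the axes, so $t=\varphi(u)=u^\top v<k$.

We check that $t\to k$ as $\nu\downarrow\nu_0$. Any limit point $(u,v)$ satisfies $k^2=v^\top v\le\varphi(v)$ with $\nu=\nu_0$. This forces $v=\pm ke_1$. The form of the gradient then gives $u=\pm e_1$, so the limit of $t$ is $k$.

Suppose a feasible law has an atom of mass at least $\varepsilon$ at $v$. By Cantelli's inequality, $A=\{\xi=v\}$ has probability exactly $\varepsilon$. For $h=1_A/\varepsilon$, the covariance inequalities of A.2 are equalities, the first at $y=v$ and the second at $y=u$. Hence $v^\top\xi/k=B$, and $L=u^\top\xi$ satisfies (11).

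The variable $\eta=(L-a_0B)/b_0$ of A.1 is then a portfolio return of variance one, with fourth moment (14). As $\nu\downarrow\nu_0$, this moment tends to infinity, because $\tau^2=t^2/(k^2-t^2)$. Feasibility bounds it by $K+\nu^4$. So no such atom exists when $\nu$ is close enough to $\nu_0$.

Fix such a $\nu$ and take $f(\xi)=-|\xi-v|$, whose maximum over $Z(I)$ is zero. If RCVaR were zero, there would be feasible laws $\mathbb P_j$ with

$$\liminf_j\mathbb P_j(|\xi-v|\le r)\ge\varepsilon\qquad\text{for every }r>0.$$

The set $\mathbb D(0,I)$ is weakly compact, because its fourth moments are uniformly bounded and lower semicontinuous. A limit point of these laws would be feasible and would have an atom of mass at least $\varepsilon$ at $v$. This is a contradiction, so $\mathrm{RCVaR}<0$ and (6) fails. ∎
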